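# The Price of Separability in Age-Minimal Energy Harvesting Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A source sends status updates to a destination over a line of half-duplex relays. All transmitters harvest energy, have infinite batteries, and incur fixed transmission delays. The known offline age-minimal policies use the energy arrival times of all nodes jointly. We ask how much is lost if each node must fix its transmission times from its own arrivals alone. We give an explicit rule whose total age is at most $4$ times the centralized optimum, for every number of hops, all delays, and all energy arrivals.

We then suppose that every node starts with at least $n$ energy packets and that the session has room for $n$ updates. As $n\to\infty$, the best worst-case ratio of a deterministic rule, over lines of all lengths, tends to exactly
$$\frac{1}{8\kappa(1-\kappa)\ln^2 2}\approx 1.2777,$$
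where $\kappa\in(0,1)$ solves $2\kappa\ln(1/\kappa)=1-\kappa$. Giving each node all upstream arrival times as well cannot bring the ratio below $1.2277$.

## I. Introduction

Measurements travel from a source to a destination through a chain of relays, and every transmitter runs on harvested energy. Each node can predict its own harvests, but not those of the other nodes. The goal is a small total *age of information* at the destination over a finite session, where the age is the time since the freshest delivered measurement was taken.

Age was studied for queues in [1] and for multi-hop networks in [2], [3]. Reference [4] shows that when nodes forward at independent renewal times, every hop adds its own term to the version age. Age minimization for a single energy harvesting transmitter is treated in [5]–[7], and [6] solves the offline problem with zero delay.

The closest work is that of Arafa and Ulukus [8], [9]. They solve the offline two-hop problem by merging the source and the relay into one combined node, whose energy arrivals depend on those of both. They point out that this policy is not *separable*, unlike the throughput-optimal policies of [10], [11], in which the source ignores the relay's energy. A decentralized version of the online problem is named as future work in [9]. We know of no earlier bound on the age that separability costs.

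This paper asks for that cost, and in particular whether it stays bounded as the line grows. The obvious separable policy suggests that it does not. If each of $M$ transmitters uses its own single-hop optimum, the age can be arbitrarily close to $M$ times the optimum (Section VI).

We first show that the zero-delay optimum equals the area under a curve determined by the energy arrivals, and that combining nodes amounts to taking the upper envelope of their curves. We then turn curves into *nested* timetables, so that every node's timetable contains that of the combined node, although no node knows the combined node's arrivals. This gives a ratio of at most $4$ on all instances. It gives a ratio tending to approximately $1.2777$ when the initial charges and the session allow many updates. Finally, we prove that no deterministic separable policy improves on the latter constant over lines of all lengths.

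Two ingredients are classical. Synchronizing the stages of a system through power-of-two periods is a standard idea in lot sizing [12]. The logarithmic point sequence that we use is due to de Bruijn and Erdős [13], and we claim no novelty for the factor $1/(2\ln^2 2)$ that it contributes.

## II. System Model and Problem Formulation

Node $1$ is the source, nodes $2,\dots,M$ are relays, with $M\ge2$, and node $M+1$ is the destination. A transmission from node $j$ to node $j+1$ takes time $d_j>0$ and uses one energy packet. Node $j$ has an infinite battery and receives packets at times $0\le s_{j,1}\le\dots\le s_{j,N_j}$. We set $s_{j,k}=\infty$ for $k>N_j$.

A *schedule* assigns start times in $[0,T]$ to every transmitter, subject to two constraints:

- The $k$th start time of node $j$ is at least $s_{j,k}$.
- Transmissions on the same link, or on adjacent links, do not overlap.

The source always sends a new measurement. A relay sends the freshest update that it has fully received, which is optimal for given start times. All nodes initially hold an update with time stamp $0$. Unlike [8], we allow energy to be left unused, which can only lower the optimum.

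The age $a(t)$ is $t$ minus the largest time stamp at the destination. Let $A_T=\int_0^Ta(t)\,dt$, and let $A_T^*$ be its infimum over all schedules. Define
$$o_j=\sum_{i<j}d_i,\qquad D=\sum_{j=1}^M d_j,\qquad P=\max_{j<M}(d_j+d_{j+1})\le D,\qquad T'=T-D.$$
We assume $T'>0$. An instance has *order $n$* if every transmitter has at least $n$ packets at time $0$ and $T'\ge nP$. Every instance has order $0$.

The parameters $M,d_1,\dots,d_M,T,n$ and the clock are common to all nodes. We consider two classes of deterministic policies.

- A policy is *separable* if the start times of node $j$ depend only on $j$, the common parameters, and the arrivals of node $j$.
- A policy is *sequential* if they may also depend on the arrivals of nodes $1,\dots,j-1$. This class includes relays that react to what they receive.

The *price of separability* is
$$\rho_n=\inf_{\text{separable policies}}\ \sup_{\text{instances of order }n}\ \frac{A_T}{A_T^*},\tag{1}$$
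where the supremum ranges over all $M$, delays, session lengths, and arrivals. The same quantity for sequential policies is denoted by $\tilde\rho_n$. Clearly $\tilde\rho_n\le\rho_n$.

Let $\kappa\approx0.28467$ be the unique root in $(0,1)$ of $2\kappa\ln(1/\kappa)=1-\kappa$, and put
$$z=1-\kappa,\qquad \gamma=\frac1{4\kappa z}\approx1.22770,\qquad \beta=\frac1{2\ln^22}\approx1.04068.$$
We will show that $\rho_n\to\beta\gamma$. The definition of $\kappa$ enters through the identity
$$\int_0^1\frac{du}{1-zu}=\frac1{2\kappa}.\tag{2}$$

## III. Building Block: Nested Timetables for One Node

This section treats one node with zero delay on $[0,T']$. A *profile* is a non-decreasing sequence $(s_k)_{k\ge1}$ in $[0,T']$ that eventually equals $T'$. A *timetable* is a finite set $S\subset(0,T')$. It is *feasible* if $|S\cap(0,s_k)|\le k-1$ for every $k$.

For a finite set $S$ and an interval $I$, let $Q(S;I)$ be the sum of the squared lengths of the gaps into which $S$ cuts $I$. Write $Q(S)=Q(S;[0,T'])$. Adding points cannot increase $Q$. The zero-delay age
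$$a_S(y)=y-\max\{x\in S\cup\{0\}:x\le y\}$$
has integral $Q(S)/2$ over $[0,T']$.

Define the *period curve* of a profile, and its area, by
$$g(y)=\max_{k\ge1}\frac{(s_k-y)^+}{k}\quad(y\ge0),\qquad G=\int_0^\infty g(y)\,dy.$$
Thus $g(y)$ is the least period $x\ge0$ for which the times $y+x,y+2x,\dots$ respect the profile. The curve is non-increasing, and positive on $[0,T')$. The curve of a termwise maximum of profiles is the pointwise maximum of their curves.

Throughout this section we assume that $s_k=0$ for $k\le n$. Then $g$ is Lipschitz with constant $1/(n+1)$, and hence
$$G\ge (n+1)g(0)^2/2.\tag{3}$$

**Lemma 1.** *The minimum of $Q(S)/2$ over feasible timetables is $G$.*

**Proof:** Choose $N$ with $s_N=T'$. Pad a feasible timetable with copies of $T'$ to obtain $0=t_0\le t_1\le\dots\le t_N=T'$ with $t_k\ge s_k$. Put $x_k=t_k-t_{k-1}$. For $x>0$, the set $\{y\ge0:g(y)>x\}$ has length
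$$\max_{k\le N}(s_k-kx)^+\le\sum_{i=1}^N(x_i-x)^+.$$
Integrating over $x$ gives $G\le Q(S)/2$.

Now let $(t_k)$ be the least concave majorant of $(s_k)_{k=0}^N$, with $s_0=0$. This is the balanced schedule of [6], [8]. Its gaps are non-increasing, and $t_k=s_k$ at the last index with $x_k>x$. The displayed inequality is then an equality for every $x$. ∎

Call a rule $g\mapsto S(g)$ *nested* if $g\le g'$ implies $S(g)\supseteq S(g')$. The balanced schedule is not nested. We next give two rules that are.

### A. The Dyadic Timetable

**Definition 1 (Dyadic Timetable).** For each integer $m\ge0$ and each integer power of two $\delta$, select the point $(2m+1)\delta$ if it is less than $T'$ and $g(m\delta)\le\delta$.

**Lemma 2.** *The dyadic timetable is nested and feasible, and*
$$\frac{Q(S)}2\le\Big(2+\frac2{2n+1}\Big)G.$$

**Proof:** Nestedness is immediate. Fix $k$. A selected point $(2m+1)\delta<s_k$ satisfies $s_k\le(m+k)\delta$ and $m\delta<s_k/2$. Hence $\delta>s_k/(2k)$, so there are finitely many such points. If there are any, take the one with the least $\delta$, and then the least $m$. All selected points below $s_k$ are multiples of this $\delta$ in $(0,(m+k)\delta)$. The $m$ odd multiples below $(2m+1)\delta$ are not selected, so at most $k-1$ points remain. This proves feasibility.

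Let $\tilde g(y)=2g(y/2)$, which is also Lipschitz with constant $1/(n+1)$. Consider a gap $(\alpha,\alpha+\ell)$, and take the point $(2m+1)\delta$ inside it with the largest $\delta$. By maximality, the gap lies in $[2m\delta,(2m+2)\delta]$. The point was not selected, so $\tilde g(2m\delta)>2\delta$. Therefore $\tilde g(\alpha)\ge2\delta-(\alpha-2m\delta)\ge\ell$, and
$$\int_\alpha^{\alpha+\ell}\tilde g\ \ge\ \ell^2\Big(1-\frac1{2n+2}\Big).$$
Summing over the gaps and using $\int_0^\infty\tilde g=4G$ gives the bound. ∎

### B. The Logarithmic Timetable

The sequence of [13] consists of the fractional parts of $\log_21,\log_23,\log_25,\dots$. Its first term is $0$. Its first $m$ terms are the fractional parts of $\log_2j$ for $m\le j<2m$, because each odd number below $2m$ has exactly one power-of-two multiple in that range. These points cut $[0,1]$ into gaps of lengths $\log_2(1+1/j)$, $m\le j<2m$.

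Read from left to right, the gaps form at most two decreasing runs, and each is at most $1/(m\ln2)$. Since $\ln^2(1+1/j)\le1/(j(j+1))$, we have
$$\sum_{j=m}^{2m-1}\log_2^2(1+1/j)\le\frac\beta m.\tag{4}$$

**Definition 2 (Logarithmic Timetable).** Set
$$\epsilon=(n+8)^{-1/3},\qquad\theta=\frac1{1+3\epsilon},\qquad h(t)=\frac{g(zt)}{2\kappa}.$$
Let $b_i=T'(1+\epsilon)^i$. For each integer $i<0$, block $i$ is $[b_i,b_{i+1})$, with length $\ell_i=\epsilon b_i$. Put $h_i=h(b_i)$ and $\mu_i=\theta\ell_i/h_i$. In block $i$, select the first $\lfloor\mu_i\rfloor$ terms of the sequence above, mapped affinely from $[0,1)$ onto the block.

The function $h$ is the target spacing between updates. The numbers $\mu_i$ increase with $i$ and tend to $0$ as $i\to-\infty$. Call block $i$ *active* if $\mu_i\ge1$. The inactive blocks together form the first gap, whose length we denote by $x_0$. In this section and the next, all constants in $O(\cdot)$ are absolute.

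**Lemma 3.** *The logarithmic timetable is nested and feasible, and*
$$\frac{Q(S)}2\le(\beta\gamma+O(\epsilon))G.$$
*Moreover,*
$$h(0)^2+x_0^2+\sum_{i\text{ active}}h_i^2=O(\epsilon G).\tag{5}$$

**Proof:** The blocks do not depend on $g$, and raising $g$ cannot raise any $\mu_i$. So the rule is nested.

Fix $k$ with $s_k>0$. For $t\le s_k$ we have $h(t)\ge(s_k-zt)/(2\kappa k)$. With (2), this gives
$$\int_0^{s_k}\frac{dt}{h(t)}\le k,\qquad h(s_k)\ge\frac{s_k}{2k}.\tag{6}$$
Since $h$ is non-increasing, the blocks contained in $[0,s_k]$ satisfy $\sum\ell_i/h_i\le k$. At most one other block meets $(0,s_k)$, and for it $\ell_i/h_i\le\epsilon s_k/h(s_k)\le2\epsilon k$. Thus $|S\cap(0,s_k)|\le\theta(1+2\epsilon)k<k$, which proves feasibility.

Next, $\ell_ih_i\le(1+\epsilon)\int_{b_{i-1}}^{b_i}h$ and $\int_0^\infty h=2\gamma G$. Hence
$$\sum_i\ell_ih_i\le2(1+\epsilon)\gamma G.\tag{7}$$

We now prove (5). By (3) and the choice of $\epsilon$, we have $h(0)^2/\epsilon^2=O(\epsilon G)$. An inactive block has $b_i<h(0)/(\theta\epsilon)$, so $x_0^2=O(\epsilon G)$. For active blocks, write $h_i^2=\theta\ell_ih_i/\mu_i$. Those with $\mu_i\ge1/\epsilon$ contribute $O(\epsilon G)$ by (7). The others satisfy $h_i^2\le\ell_ih(0)$ and $b_i<h(0)/(\theta\epsilon^2)$, so they contribute $O(h(0)^2/\epsilon^2)$. This proves (5).

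Finally, $1/\lfloor\mu\rfloor\le1/\mu+2/\mu^2$ for $\mu\ge1$. By (4),
$$Q(S)\le x_0^2+\beta\sum_{i\text{ active}}\Big(\frac{\ell_ih_i}\theta+\frac{2h_i^2}{\theta^2}\Big).$$
Substituting (5) and (7) completes the proof. ∎

## IV. Multi-hop Network: Separable Policies

We now restore the delays. Node $j$ forms the shifted profile
$$\sigma_{j,k}=\min\{T',(s_{j,k}-o_j)^+\},$$
with period curve $g_j$. To account for the half-duplex bottleneck in the analysis, let $K=\lceil T'/P\rceil+1$. Let $\sigma_0$ be the profile equal to $0$ for $k<K$ and to $T'$ for $k\ge K$.

The *combined profile* is the termwise maximum of $\sigma_0,\dots,\sigma_M$. In this section, $g$ and $G$ denote its curve and area. For an instance of order $n$, its first $n$ terms vanish. Put $A_0=D^2/2+DT'$.

**Lemma 4.** $A_T^*\ge A_0+G$.

**Proof:** Take any schedule. Let $y_1+D<y_2+D<\cdots$ be the times before $T$ at which the destination's time stamp increases, and let $Y=\{y_i\}$. The $i$th of these updates has a positive stamp of at most $y_i$. The first $i$ of them were carried by $i$ distinct transmissions of node $j$, all starting in $[o_j,y_i+o_j]$. Hence $y_i\ge\sigma_{j,i}$.

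Choose $j$ with $d_j+d_{j+1}=P$. The $2i$ corresponding transmissions of nodes $j$ and $j+1$ do not overlap, and they lie in $[o_j,y_i+o_j+P]$. So $(i-1)P\le y_i<T'$, which gives $i<K$.

Thus $Y$ is feasible for the combined profile. We have $a(t)=t$ for $t<D$ and $a(y+D)\ge D+a_Y(y)$ for $0\le y<T'$. The claim follows from Lemma 1. ∎

For a timetable $S$, let $S^\uparrow$ be the set obtained by rounding each point up to a multiple of $P$ and discarding results that are at least $T'$.

**Lemma 5.** *Suppose each node $j$ chooses a timetable $S_j$ that is feasible for $\sigma_j$, and transmits at the times $o_j+S_j^\uparrow$. This is a valid schedule, and for every $S\subseteq\bigcap_jS_j$,*
$$A_T\le A_0+Q(S^\uparrow)/2.$$

**Proof:** Postponing, merging, and discarding transmissions preserve energy causality. Modulo $P$, node $j$ is active only in $[o_j,o_j+d_j)$, and node $j+1$ only in the interval of length $d_{j+1}$ that follows. These are disjoint because $d_j+d_{j+1}\le P$.

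For $x\in S^\uparrow$, the measurement taken at time $x$ is forwarded by every relay on reception, and arrives at time $x+D$. Hence $a(y+D)\le D+a_{S^\uparrow}(y)$. ∎

**Lemma 6.** *Every timetable satisfies*
$$Q(S^\uparrow)\le Q(S)+2PT'.\tag{8}$$
*If its gaps are divided into non-increasing runs of consecutive gaps, and run $r$ starts with a gap of length $X_r$, then*
$$Q(S^\uparrow)\le Q(S)+\frac{(|S|+1)P^2}4+\sum_rP(2X_r+P).\tag{9}$$

**Proof:** We have $a_{S^\uparrow}(y)\le P$ for $y<P$, and $a_{S^\uparrow}(y)\le P+a_S(y-P)$ for $P\le y<T'$. Integration gives (8).

For (9), round up all gap endpoints, including $T'$. The squares of the resulting gaps sum to at least $Q(S^\uparrow)$. A gap $x$ with $\nu=\lfloor x/P\rfloor$ becomes $x'\in\{\nu P,(\nu+1)P\}$, and
$$x'^2=x^2+(x-\nu P)\big((\nu+1)P-x\big)+(2\nu+1)P\,(x'-x).$$
The middle term is at most $P^2/4$. Along a run, the weights $(2\nu+1)P$ are positive and non-increasing. Each partial sum of $x'-x$ is a difference of two rounding errors, so it is at most $P$. By summation by parts, the last terms sum to at most $P(2X_r+P)$ over run $r$. ∎

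**Theorem 1.** *Consider an instance of order $n$. Let each node $j$ compute a timetable $S(g_j)$ from its own curve, and transmit at the times $o_j+S(g_j)^\uparrow$. This policy is separable. With dyadic timetables, for every $n\ge0$,*
$$A_T\le\Big(2+\frac2{2n+1}\Big)A_T^*\le4A_T^*.$$
*With logarithmic timetables, for every $n\ge2$,*
$$A_T\le\big(\beta\gamma+O(n^{-1/3})\big)A_T^*,$$
*where the implied constant is absolute.*

**Proof:** Since $g_j\le g$ and the rules are nested, $S=S(g)$ is contained in every $S(g_j)$. So Lemma 5 applies to $S$.

For dyadic timetables, Lemma 2, (8), and $PT'\le A_0$ give
$$A_T\le2A_0+\Big(2+\frac2{2n+1}\Big)G.$$
The first claim follows from Lemma 4.

For logarithmic timetables, $T'\ge2P$ implies $K\le2T'/P$. Feasibility gives $|S|+1\le K$, so the second term on the right of (9) is at most $PT'/2\le A_0/2$. Applying (6) with $k=K$ gives $h(t)\ge h(T')\ge P/4$ on $[0,T']$.

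Treat the first gap as one run, and each active block as at most two runs. In active block $i$, both $P$ and the gaps are $O(h_i)$. Also $P\le4h(0)$. By (5), the last sum in (9) is therefore $O(\epsilon G)$. Lemma 3 now gives
$$A_T\le\tfrac54A_0+(\beta\gamma+O(\epsilon))G.$$
Since $\beta\gamma>5/4$, the second claim follows from Lemma 4. ∎

## V. Multi-hop Network: Lower Bounds

In this section $T'=1$, the delays are equal, and $D$ tends to $0$. Given a large integer $B$, a node has *type* $(\tau,m)$ if it receives $m$ packets at time $0$ and $B$ more at time $\tau\in(0,1]$. An instance in which all types have $m\ge n$ has order $n$ once $D$ is small.

A timetable $S$ *fits* a family of types if $|S|\le B$ and $|S\cap(0,\tau)|\le m$ for each type $(\tau,m)$ in the family. If $S$ fits the types of an instance, then Lemma 5 and (8) give
$$2A_T^*\le Q(S)+O(D).\tag{10}$$

In the other direction, let $W_j$ be the set of start times of node $j$. Every new update passes through that node, so $a(t)\ge a_{W_j}(t)$. For intervals $E_j\subseteq[0,1]$ with disjoint interiors, it follows that
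$$2A_T\ge\sum_jQ(W_j;E_j).\tag{11}$$

### A. Sequential Policies

We average over a random family of instances. Fix integers $J,L\ge2$, and let $F(u)=\kappa^2/(1-zu)^2$, so that $F(1)=1$. Let $U$ take values in $\{0,1/L,\dots,1\}$, with $\Pr(U\le l/L)=F(l/L)$. Define
$$\kappa_L=\frac{\mathbb E[U(1-U)]}{1-\mathbb E[U^2]}>0,\qquad V=1-U+\kappa_LU,\qquad v_L=\mathbb E[(1-U)V],$$
$$p_l=F\Big(\frac{l-1}L\Big),\qquad w_L=\frac1L\sum_{l=1}^L\sqrt{p_l}.$$
The choice of $\kappa_L$ ensures that $\mathbb E[UV]=\kappa_L$.

Direct integration, with (2), gives $\int_0^1F=\kappa$, $\int_0^1uF(u)\,du=\kappa/(2z)$, and $\int_0^1\sqrt F=1/2$. As $L\to\infty$, we therefore have $\mathbb E[U]\to z$ and $\mathbb E[U^2]\to1-\kappa/z$. It follows that
$$\kappa_L\to\kappa,\qquad v_L\to\kappa z,\qquad w_L\to\frac12,\qquad\frac{w_L^2}{v_L}\to\gamma.\tag{12}$$

Take independent copies $(U_i,V_i)$, $1\le i\le J$, of $(U,V)$. Starting from $\tau_1=c_1=1$, set
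$$\tau_{i+1}=U_i\tau_i,\qquad c_{i+1}=\frac{\kappa_LU_i}{V_i}\,c_i.$$
Let $Z_i=\tau_i^2/c_i$, with $Z_i=0$ when $\tau_i=0$. Terms with $\tau_i=0$ are taken to be zero in all sums below. Since $Z_{i+1}=Z_iU_iV_i/\kappa_L$, we have $\mathbb E[Z_i]=1$ for every $i$.

For large $\lambda$, define a timetable $S_\lambda$ as follows. Put $\tau_{J+2}=c_{J+2}=0$. Cut each non-empty interval $[\tau_{i+1},\tau_i)$, $i\le J+1$, into $\lfloor\lambda(c_i-c_{i+1})\rfloor$ equal pieces, and select their left endpoints other than $0$. If $B\ge\lambda$, then $S_\lambda$ fits all the types $(\tau_i,\lfloor\lambda c_i\rfloor)$ with $\tau_i>0$.

There are finitely many outcomes, and $c_i-c_{i+1}=c_i(1-U_i)/V_i$ for $i\le J$. Hence
$$\lim_{\lambda\to\infty}\lambda\,\mathbb E[Q(S_\lambda)]=\mathbb E\Big[\sum_{i=1}^JZ_i(1-U_i)V_i+Z_{J+1}\Big]=Jv_L+1.\tag{13}$$

Finally, for $\tau>0$, let $I_l=((l-1)\tau/L,\ l\tau/L)$ and
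$$\Phi_\tau(W)=\sum_{l=1}^Lp_l\,Q(W;I_l).$$
The interval $[U\tau,\tau]$ contains $I_l$ with probability $p_l$. So every fixed finite set $W$ satisfies
$$\mathbb E\big[Q(W;[U\tau,\tau])\big]\ge\Phi_\tau(W).\tag{14}$$

**Theorem 2.** *For every $n\ge0$, $\tilde\rho_n\ge\gamma$. For $n\in\{0,1\}$, $\tilde\rho_n\ge2$.*

**Proof:** Suppose a sequential policy guarantees ratio $R$. Take $M=J$ and $B=\lceil\lambda\rceil$. Give node $i$ the type $(\tau_i,\lfloor\lambda c_i\rfloor)$, or the type of node $1$ if $\tau_i=0$. Then $W_i$ depends only on $U_1,\dots,U_{i-1}$. By (11) and (14),
$$\mathbb E[2A_T]\ge\sum_{i=1}^J\mathbb E[\Phi_{\tau_i}(W_i)].$$
If $W_i$ has $m_l$ points in $I_l$, then $Q(W_i;I_l)\ge(\tau_i/L)^2/(m_l+1)$. Since $\sum_lm_l\le\lambda c_i$, the Cauchy–Schwarz inequality gives
$$\Phi_{\tau_i}(W_i)\ge\frac{\tau_i^2w_L^2}{\lambda c_i+L}.$$
Combine this with (10), let $D\to0$, multiply by $\lambda$, and let $\lambda\to\infty$. By (13), we get $R(Jv_L+1)\ge Jw_L^2$. Letting $J\to\infty$ and then $L\to\infty$ gives $R\ge\gamma$.

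The second claim uses an argument like that for a single checkpoint in online checkpointing [14]. Fix $q>1$, and let $\alpha_j=q^{j-M}$. In instance $j$, node $i$ has type $(\alpha_{\min(i,j)},1)$. The timetable consisting of $\alpha_j/2$ and, if $j<M$, the left endpoints of $B-1$ equal pieces of $[\alpha_j,1)$ fits these types. So
$$2A_T^*\le\frac{\alpha_j^2}2+\frac1{B-1}+O(D).$$

Nodes $1,\dots,j$ behave identically in instances $j,\dots,M$. In these instances, node $j$ starts at most one transmission before $\alpha_j$. Let $e_j$ be the stamp it carries, or $0$ if there is none.

Suppose $e_j>e_{j-1}$ for some $j\ge2$. That update left node $j-1$ no earlier than $\alpha_{j-1}$. So node $j$ is silent before $\alpha_{j-1}$, and $2A_T\ge\alpha_j^2/q^2$ in instance $j$. If there is no such $j$, then $e_M\le e_1<\alpha_1$, and $2A_T\ge(1-\alpha_1)^2$ in instance $M$.

Letting $D\to0$ and $B\to\infty$ gives $R\ge2\min\{q^{-2},(1-q^{1-M})^2\}$. Now let $M\to\infty$, and then $q\downarrow1$. ∎

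### B. Separable Policies

Separable policies lose a further factor $\beta$. The next lemma shows that on a long line, only the start times common to all types are useful. This holds even though updates may wait at relays and different nodes may follow different rules.

**Lemma 7.** *Suppose a separable policy guarantees ratio $R$ on instances of order $n$. Fix $B$ and a finite set $\Theta$ of types with $n\le m\le B$. There are finite sets $W(\tau,m)$, $(\tau,m)\in\Theta$, with $|W(\tau,m)\cap(0,\tau)|\le m$, such that*
$$Q\Big(\bigcap_{\xi\in\mathcal F}W(\xi)\Big)\le R\,Q(S)$$
*whenever $S$ fits a non-empty family $\mathcal F\subseteq\Theta$.*

**Proof:** For each large $M$, take $D=1/M$. For each position $j$ and each type in $\Theta$, list the start times prescribed by the policy in increasing order, padded with copies of $2$ to length $2B$. This associates with each position a point of the fixed cube $[0,2]^{2B|\Theta|}$.

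By the pigeonhole principle and compactness, along a subsequence of values of $M$ we can mark $2B|\Theta|^2$ positions whose points all converge to one limit. Let $W(\xi)$ be the set of coordinates of this limit that belong to type $\xi$. The $(m+1)$th coordinate for type $(\tau,m)$ is at least $\tau$, which gives the cardinality bound.

Let $X=\bigcup_\xi W(\xi)$, so that $|X|\le2B|\Theta|$. Given $\mathcal F$, divide the marked positions into $|X|$ consecutive groups of size at least $|\Theta|$. Assign types from $\mathcal F$ to all nodes so that each group contains every type in $\mathcal F$.

A delivered update with a positive stamp leaves the marked nodes at non-decreasing times. Each of these times is within $\eta$ of a point of the corresponding set $W(\xi)$, where $\eta\to0$ along the subsequence. Once $2\eta$ is less than the least distance between points of $X$, these nearby points are also non-decreasing. They change value at most $|X|-1$ times, so they are constant on some group. Their value $x$ on that group lies in $W_{\mathcal F}=\bigcap_{\xi\in\mathcal F}W(\xi)$.

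The update thus has stamp at most $x+\eta$, and is delivered no earlier than $x-\eta$. Hence $a(t)\ge a_{W_{\mathcal F}}(t+\eta)-2\eta$, and $\liminf2A_T\ge Q(W_{\mathcal F})$. Comparing with (10) proves the lemma. ∎

We next bound the cost of nesting. We use the inequality $H(p)\le2\sqrt{p(1-p)}$, $0\le p\le1$, for the binary entropy in bits [15].

**Lemma 8.** *Fix $\tau\in(0,1]$, $L$, $R$, and $n_0$. Let $W_{n_0}\subseteq\dots\subseteq W_N$ be finite sets with $|W_m\cap(0,\tau)|\le m$ and $Q(W_N)\le R/N$. Then*
$$\sum_{m=n_0}^N\Phi_\tau(W_m)\ge\beta\tau^2w_L^2\ln N-O(1),$$
*where the implied constant depends only on $\tau,L,R,n_0$.*

**Proof:** We may assume that $N$ is large. Insert the points of $W_N\cap\bigcup_lI_l$ one at a time, in order of their first appearance in the sequence of sets. Suppose the $r$th point splits a gap of $I_{l(r)}$ into lengths $x_r$ and $y_r$. It lowers $\Phi_\tau$ by $\Delta_r=2p_{l(r)}x_ry_r$, and it is absent from $W_m$ for $m<r$.

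We have $\sum_r\Delta_r\le1$ and $r\le N$. With the Cauchy–Schwarz inequality, this gives
$$\sum_{m=n_0}^N\Phi_\tau(W_m)\ \ge\ \sum_rr\Delta_r-n_0\ \ge\ \frac{2\big(\sum_r\sqrt{p_{l(r)}x_ry_r}\big)^2}{1+\ln N}-n_0.\tag{15}$$

For each $l$, consider the sum of $x\log_2(|I_l|/x)$ over the current gaps $x$ of $I_l$. It starts at $0$. A split into lengths $x$ and $y$ raises it by $(x+y)H\big(\frac x{x+y}\big)\le2\sqrt{xy}$. By Jensen's inequality, its final value is at least
$$|I_l|\log_2\frac{|I_l|^2}{Q(W_N;I_l)}\ge\frac\tau L\log_2N-O(1).$$
Multiplying by $\sqrt{p_l}$ and summing over $l$ gives
$$\sum_r\sqrt{p_{l(r)}x_ry_r}\ge\frac{\tau w_L}2\log_2N-O(1).$$
Substituting this in (15) proves the lemma. ∎

**Theorem 3.** *For every $n\ge0$, $\rho_n\ge\beta\gamma$. Consequently, as $n\to\infty$,*
$$\rho_n=\frac1{8\kappa(1-\kappa)\ln^22}+O(n^{-1/3}).$$

**Proof:** Suppose a separable policy guarantees ratio $R$. Fix $J$ and $L$, and use the random sequence $(\tau_i,c_i)$ of Section V-A. Fix $\lambda_0\ge1$ so large that, in every outcome and for all $\lambda\ge\lambda_0$, the timetable $S_\lambda$ is defined and $\lambda c_i\ge n$ whenever $c_i>0$.

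For $B>\lambda_0$, apply Lemma 7 to all types $(\tau,m)$ such that $\tau$ is a possible positive value of some $\tau_i$ and $n\le m\le B$. Put
$$\overline W(\tau,m)=\bigcap_{m\le m'\le B}W(\tau,m').$$
These sets increase with $m$, and $\overline W(\tau,m)$ has at most $m$ points in $(0,\tau)$. Taking $S$ to be $m$ equally spaced points in Lemma 7 gives $Q(\overline W(\tau,m))\le R/(m+1)$.

For $\lambda_0\le\lambda\le B$, the timetable $S_\lambda$ fits all types $(\tau_i,m')$ with $m'\ge\lfloor\lambda c_i\rfloor$. Lemma 7 therefore gives
$$\sum_{i=1}^JQ\big(\overline W(\tau_i,\lfloor\lambda c_i\rfloor);[\tau_{i+1},\tau_i]\big)\le R\,Q(S_\lambda).$$
Since $(\tau_i,c_i)$ is independent of $U_i$, taking expectations and using (14) yields
$$\sum_{i=1}^J\mathbb E\Big[\Phi_{\tau_i}\big(\overline W(\tau_i,\lfloor\lambda c_i\rfloor)\big)\Big]\le R\,\mathbb E[Q(S_\lambda)].$$

Integrate over $\lambda\in[\lambda_0,B]$, and let $B\to\infty$. By (13), the right side becomes $(R(Jv_L+1)+o(1))\ln B$.

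On the left, each integer $m$ with $\lceil\lambda_0c_i\rceil\le m\le\lfloor Bc_i\rfloor-1$ equals $\lfloor\lambda c_i\rfloor$ on an interval of length $1/c_i$. Lemma 8 applies in each of the finitely many outcomes, with an error term independent of $B$. So the integrated left side is at least
$$\sum_{i=1}^J\mathbb E[Z_i]\,\beta w_L^2\ln B-O(1)=J\beta w_L^2\ln B-O(1).$$
Thus $R(Jv_L+1)\ge J\beta w_L^2$. Letting $J\to\infty$ and then $L\to\infty$, we obtain $R\ge\beta\gamma$ from (12). Theorem 1 supplies the matching upper bound. ∎

## VI. Numerical Results

We give two examples, both with zero delays.

In the first, $M=2$ and $T=16$. The source has five packets at time $0$. The relay has one packet at time $0$ and receives eight more at time $8$. On $[0,16]$, the curves are
$$g_1(y)=\frac{16-y}6,\qquad g_2(y)=\max\Big\{\frac{8-y}2,\frac{16-y}{10}\Big\}.$$
The area under their upper envelope is $24$, which is the optimal total age.

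If each node balances its own updates, the source sends at the multiples of $8/3$ and the relay at $4,8,9,\dots,15$. This gives $A_T=104/3\approx34.7$. The dyadic timetables are $\{4,8,10,12,14\}$ for the source and $\{4,8,10,12,13,14,15\}$ for the relay. They give $A_T=24$, and so happen to be optimal in this instance.

In the second example, $T=1$, and node $j$ has $N+M-j$ packets at time $0$ and none afterwards. If every node balances its own updates, node $j$ sends at the times $i/(N+M-j+1)$. The times of adjacent nodes interlace. So for $i\le N$, the update with stamp $i/(N+M)$ is delivered at time $i/(N+1)$. Hence
$$A_T=\frac M{2(N+M)},\qquad A_T^*=\frac1{2(N+1)}.$$
The ratio tends to $M$ as $N\to\infty$. By Lemma 3, logarithmic timetables with $n=N$ have a limiting ratio of at most $\beta\gamma$ on the same instances, for every $M$.

## VII. Conclusions

In an offline energy harvesting line with infinite batteries, nodes can come within a factor $4$ of the minimum age without exchanging any information about their energy. When the initial charges and the session allow many updates, the best deterministic worst-case factor over lines of all lengths tends to $\beta\gamma\approx1.2777$. The factor $\gamma\approx1.2277$ is already forced by ignorance of downstream arrivals. In this limit, knowing all upstream arrivals can therefore save at most the remaining factor $\beta\approx1.0407$.

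Our lower bounds use long lines, and we have not determined the exact price for a fixed number of hops. The exact sequential constant also remains open, as do the values of $\rho_n$ for finite $n$. For small $n$, our results give $2\le\rho_0\le4$ and $2\le\rho_1\le8/3$.
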